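# On the least saturation level for synchronization of Goodwin's oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov and Cao (2017) proposed to synchronize Goodwin's oscillators by nonnegative inputs, saturated at a level $M_0$, and suggested that this level may be arbitrarily small if the coupling gain is large. We find how small it can be in the worst case. We consider identical three-variable oscillators whose maximal transcription rate is normalized to $1$ and whose reaction chain has a steady state for every inflow up to $2$.

The level $M_0=1$ always suffices. For any fixed kinetics of the chain and Hill repression with a large exponent $p$, the least level at which a continuous protocol can synchronize all solutions, in the worst case over the repression threshold, is $1-\Theta(p^{-2/5})$. For each $M_0<1$ we also construct an oscillator, with a multi-threshold activation, such that from an open set of initial states no inputs in $[0,M_0]$ can synchronize any two nodes of the network. The lower bounds hold for every graph and gain. The matching upper bounds use centralized protocols.

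## I. Introduction

Many biological clocks are built around a chain of reactions whose last product represses the first one. Goodwin's oscillator [1] is the basic model of such a chain, and its version with Michaelis–Menten degradation describes circadian pacemaker cells [2].

Networks of these oscillators are usually studied by passivity methods. The criteria of [3], [4] concern strong linear diffusive coupling. The recent extension [5] allows nonlinear couplings, but imposes a positive lower sector bound, which excludes saturation. Saturated coupling is the subject of [6], where the $j$th oscillator receives the input

$$u^j=g_0\Big(\mu\sum_k a_{jk}(y^k-y^j)\Big)\in[0,M_0].\tag{1}$$

Here $y^j$ is the output of its first reaction, $a_{jk}$ are the weights of the graph and $\mu$ is the gain. In [6] a small $M_0$ is used to bound the solutions, and a large $\mu$ to synchronize them. As explained in Remark 1, the assumption meant to reconcile these two choices cannot be satisfied. The question is then whether another saturating function, or another protocol, would make a small level sufficient.

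This note gives a negative answer in two forms. First, we consider Hill repression with a large exponent $p$, for any kinetics satisfying Assumption 1 below, including the classical linear chain. In the worst case over the repression threshold, a continuous protocol that synchronizes all solutions needs all of the maximal transcription rate except for a fraction of exact order $p^{-2/5}$ (Theorems 1 and 2). Second, when the kinetics may also vary, no level below the maximal rate suffices, even if the inputs are arbitrary and a null set of initial states is disregarded (Theorem 3). We know of no earlier lower bounds of this kind.

The proofs borrow several known ideas. The growth of fast oscillations in relay systems of relative degree three goes back to Anosov [7]; see also [8]. We need a version of it that is uniform over an adversarial input and over the smoothing of the relay. The winding number argument is related to Winfree's phase singularities [9] and to topological obstructions to stabilization and consensus on manifolds [10], [11]. Here the state space is contractible, and the obstruction is created by the input bound. Section IV uses backstepping [12]. Coexisting cycles in three-dimensional gene networks with step-like regulation were found in [13], [14], for systems without inputs. The regimes in our example survive inputs almost as large as the repression itself.

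## II. A class of Goodwin's oscillators with bounded inputs

### A. The model and admissible protocols

Each oscillator evolves in the positive octant according to

$$\begin{aligned}\dot x_1&=-f_1(x_1)+h(x_3)+u,\\ \dot x_2&=-f_2(x_2)+g_1(x_1),\\ \dot x_3&=-f_3(x_3)+g_2(x_2).\end{aligned}\tag{2}$$

**Assumption 1.** The functions $f_i,g_i\in C^2[0,\infty)$ vanish at zero, $f_i'>0$ on $[0,\infty)$ and $g_i'>0$ on $(0,\infty)$. For each $w\in[0,2]$ the equations

$$f_1(X_1)=w,\qquad f_2(X_2)=g_1(X_1),\qquad f_3(X_3)=g_2(X_2)$$

have a solution $X(w)$. The function $h\in C^1[0,\infty)$ is positive and strictly decreasing, and $h(0)=1$.

The equality $h(0)=1$ only fixes the unit of $x_1$. The existence of $X(w)$ is the boundedness condition of [6, Lemma 2] for $M_0=1$. It holds for linear degradation, and for Michaelis–Menten degradation with sufficiently large maximal rates.

For measurable $u(t)\in[0,1]$, solutions exist for all $t\ge0$ and remain positive, and the box $\mathcal B=\prod_i(0,X_i(2)]$ is invariant. Suppose the *inflow* $h(x_3)+u$ eventually stays in $[w_-,w_+]\subset[0,2]$. Scalar comparison, applied to the three equations in turn, gives

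$$X_i(w_-)\le\liminf_{t\to\infty}x_i(t)\le\limsup_{t\to\infty}x_i(t)\le X_i(w_+).\tag{3}$$

Consider $N\ge2$ copies of (2), with states $x^j$ and inputs $u^j$. A solution *synchronizes* if $x^j(t)-x^k(t)\to0$ for all $j,k$.

**Definition 1.** A *protocol of level $M_0$* assigns measurable inputs $u^j:[0,\infty)\to[0,M_0]$ to each initial state of the network. It is *continuous* if the resulting solution depends continuously on the initial state, uniformly on bounded time intervals. It is *synchronizing* if all these solutions synchronize.

Every locally Lipschitz feedback is continuous in this sense, whether static or dynamic, distributed or centralized. This includes (1) with a smooth $g_0$, on any graph and with any gain.

### B. A level that is always sufficient

**Lemma 1.** Under Assumption 1, the continuous protocol

$$u^j=\max_k h(x_3^k)-h(x_3^j)\tag{4}$$

has level $1$ and is synchronizing.

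*Proof.* All oscillators have the same inflow, which is at most $1$. By (3) they all lie in $\mathcal B$ from some time $t_0$ on. The difference $\Delta x=x^j-x^k$ then obeys a triangular linear system with bounded coefficients, whose diagonal entries are at most $-\min_i\inf_{\mathcal B}f_i'<0$. Hence

$$\|\Delta x(t)\|\le Ce^{-c(t-t_0)}\|\Delta x(t_0)\|,\tag{5}$$

where $c,C>0$ depend only on $f_i,g_i$. ∎

**Remark 1.** Assumption 1 of [6] requires $g_0$ to be bounded and increasing, with $s\nu(s)\to\infty$, where $\nu(s)=\inf_{|v|\le s}g_0'(v)$. No such function exists, because

$$2s\nu(s)\le g_0(s)-g_0(-s)\le M_0 .$$

For the same reason, the left-hand side of the synchronization condition [6, (17)] is at most a constant times $M_0$, whatever the gain. The results below are therefore consistent with that condition. They refute the suggestion that $M_0$ can always be taken small.

## III. A lower bound for Hill repression

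In this section and the next, $f_i,g_i$ are fixed and satisfy Assumption 1, and

$$h(z)=\frac1{1+(z/K)^p}.\tag{6}$$

The letters $c,C$ denote positive constants that depend only on $f_i,g_i$ and may change from line to line.

The exponent $2/5$ has the following informal explanation. Let $1-M_0$ be of order $\varepsilon$. For a suitable $K$, the input can override the repression only in a layer of width about $1/p$ around $x_3=K$. By acting outside this layer it can reduce the speed of crossing to order $\varepsilon^{3/2}$, but no further. The impulse delivered inside the layer is then of order $1/(p\varepsilon^{3/2})$. It is harmless as long as it is much smaller than $\varepsilon$.

### A. An estimate for one half-oscillation

For $\kappa\in[1/2,1]$ and a solution in $\mathcal B$, the deviation $(\xi,\eta,\zeta)=x-X(\kappa)$ obeys

$$\dot\xi=-a_1\xi+w,\qquad \dot\eta=-a_2\eta+b_1\xi,\qquad \dot\zeta=-a_3\zeta+b_2\eta.\tag{7}$$

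Here $w=h+u-\kappa$, and $a_i(t),b_i(t)$ are secant slopes of $f_i,g_i$. Thus $c\le a_i,b_i\le C$ and $|\dot b_i|\le C$.

**Lemma 2.** Let (7) hold on $[0,T]$, with $\zeta\ge0$, $\zeta(0)=\zeta(T)=0$ and $v=\eta(0)>0$. Put $v'=-\eta(T)$ and $\omega(t)=\min(t,T-t)$.

1. If $w\le-\varepsilon<0$, then $\xi(T)<0$ and $v'\ge c\varepsilon\min(T,1)^2$.
2. There is $T_0\in(0,1]$, depending only on $f_i,g_i$, such that if $T\le T_0$ and $w=q-d$ with $q,d\ge0$, then
$$v'\ge(1-CT)v+c\int_0^T\omega d\,dt-C\int_0^T\omega q\,dt,\tag{8}$$
where $CT_0\le1/2$.

*Proof.* Since $\dot\zeta(T)\le0$, we have $v'\ge0$. Let $P_i(t)=\exp\int_T^ta_i$ and $y=P_2\eta$. Introduce a new time $\sigma\in[0,S]$ by $d\sigma=(P_2b_1/P_1)\,dt$. Then

$$y_\sigma=P_1\xi,\qquad y_{\sigma\sigma}\,d\sigma=P_1w\,dt,\qquad (P_3\zeta)_\sigma=\beta y,\qquad \beta=\frac{P_1P_3b_2}{P_2^2b_1}.$$

Let $l=\min(T,1)$, and let $J$ be the $\sigma$-interval corresponding to $[T-l,T]$. On $J$ the functions $P_i$, $\beta$ and $d\sigma/dt$ lie between $c$ and $C$.

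In case 1, $y$ is concave and $y(0)>0\ge y(S)=-v'$. Hence $\xi(T)=y_\sigma(S)<0$, and $y\ge-v'$ throughout. On $J$ we have $y_{\sigma\sigma}\le-c\varepsilon$. Multiplying by a bump function supported in $J$ and integrating twice by parts gives $\int_J|y|\ge c\varepsilon l^3$. Also $\int_J\beta y=-(P_3\zeta)|_{t=T-l}\le0$. Therefore

$$\int_J|y|\le C\int_J\max(-y,0)\le Clv',$$

which proves statement 1.

In case 2, let $I_d$ and $I_q$ be the integrals of $P_1d\,dt$ and $P_1q\,dt$ with the weight $\sigma(S-\sigma)/S$. This weight lies between $c\omega$ and $C\omega$. Representing $y$ by its boundary values and the Green function of $d^2/d\sigma^2$, we obtain

$$\frac2S\int_0^Sy=y(0)-v'+I_d-I_q,\qquad \max|y|\le y(0)+v'+I_d+I_q .$$

We have $\int_0^S\beta y=0$ and $\beta=\beta(0)(1+O(T))$. So the left-hand side of the identity is at most $CT\max|y|$, whence

$$(1+CT)(v'+I_q)\ge(1-CT)(y(0)+I_d).$$

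Since $y(0)\ge(1-CT)v$, this gives (8) for a small $T_0$. ∎

### B. An oscillation that no admissible input can stop

We choose a small $\gamma>0$, depending only on $f_i,g_i$, and then take $p$ large. The constants $c,C$ do not depend on $\gamma$. Put

$$\varepsilon=\gamma^{-2}p^{-2/5},\quad M_0=1-6\varepsilon,\quad \kappa=1-3\varepsilon,\quad K=X_3(\kappa),\quad v_0=\gamma\varepsilon^{3/2}.$$

Note that $1/(pv_0)=\gamma^4\varepsilon$. For $u\in[0,M_0]$ we have $w\le h-3\varepsilon$ and $-w\le(1-h)-3\varepsilon$. Thus, in $\mathcal B$,

$$|w|\le1,\qquad w\operatorname{sign}\zeta\le e^{-cp|\zeta|}-3\varepsilon.\tag{9}$$

For $\lambda\in\{1,2\}$ define the nonempty convex sets

$$\Sigma_\lambda^\pm=\{x\in\mathcal B:\ \zeta=0,\ \ \pm\eta>\lambda v_0,\ \ \pm\xi>-\gamma\varepsilon/\lambda\}.$$

**Lemma 3.** Let $\gamma$ be small enough and $p\ge p_0(\gamma)$. Under any input in $[0,M_0]$, a solution starting in $\Sigma_\lambda^\pm$ returns to the plane $\zeta=0$, and its first return lies in $\Sigma_\lambda^\mp$. The return time is at least $c\varepsilon^{7/3}$.

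*Proof.* The relations used below are symmetric under the change of all signs, so we start in $\Sigma_\lambda^+$. Put $r=\varepsilon^{7/3}$ and $\tau=\varepsilon^{4/5}$. As $p\to\infty$,

$$\tau(\varepsilon+\tau)=o(v_0),\qquad r=o(v_0\tau),\qquad e^{-cpr}=o(\varepsilon).$$

*Step 1: passage through the layer.* Suppose that at some instant $|\zeta|\le r$, $\xi\ge-\varepsilon$ and $\eta=v_1\ge v_0/8$. During the next $\tau$ units of time we have $\xi\ge-\varepsilon-\tau$, and hence

$$\eta\ge e^{-C\tau}v_1-C\tau(\varepsilon+\tau)\ge v_1/2 .$$

During this time $\dot\zeta\ge cv_0$ as long as $\zeta\le r$. So $\zeta$ reaches $r$ within time $\tau$. The same holds with all signs reversed.

*Step 2: the arc above the layer.* By Step 1, our solution reaches $\zeta=r$ at a time $t_1\le\tau$, with $\eta(t_1)\ge v_0/2$. While $\zeta\ge r$, the inflow is at most $\kappa-2\varepsilon$. By (3), there is a first time $t_2>t_1$ at which $\zeta=r$ again.

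Choose $\kappa'\in(\kappa,\kappa+Cr]$ with $X_3(\kappa')=K+r$. The deviation $x-X(\kappa')$ differs from $(\xi,\eta,\zeta)$ by $O(r)$. On $[t_1,t_2]$ it satisfies the hypotheses of Lemma 2, with forcing at most $-2\varepsilon$. Applying statement 1, and statement 2 with $q=0$, we get $\xi(t_2)\le Cr$ and

$$-\eta(t_2)\ge\begin{cases}v_0/4-Cr&\text{if }t_2-t_1\le T_0,\\ c\varepsilon&\text{if }t_2-t_1\ge T_0/2.\end{cases}\tag{10}$$

In both cases Step 1 applies at $t_2$ with reversed signs. Thus $\zeta$ vanishes at some $T\le t_2+\tau$, we have $\dot\zeta\le-cv_0$ on $[t_2,T]$, and $v'=-\eta(T)\ge-\eta(t_2)/2$.

*Step 3: the effect of the layer.* Let $q$ be the exponential term of (9) on $[0,t_1]\cup[t_2,T]$, and zero on $(t_1,t_2)$. Then $d=q-w$ satisfies $2\varepsilon\le d\le2$. On the two end intervals $\zeta\ge cv_0\omega$, so

$$\int_0^Tq\,dt\le\frac C{pv_0}=C\gamma^4\varepsilon,\qquad \int_0^T\omega q\,dt\le C\gamma^8\varepsilon^2.\tag{11}$$

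In particular, $\xi(T)\le Cr+C\gamma^4\varepsilon<\gamma\varepsilon/2$.

*Step 4: the speed of return.* It remains to prove $v'>\lambda v_0$. If $T>T_0$, the second line of (10) gives $v'\ge c\varepsilon>2v_0$. Let $T\le T_0$. We claim that

$$\int_0^T\omega d\,dt\ge c\max\big(\gamma\varepsilon^2,\ \gamma^{-1/2}v_0T\big).\tag{12}$$

If $T\ge\sqrt{\gamma\varepsilon}$, this follows from $\int\omega d\,dt\ge\varepsilon T^2/2$.

If $T<\sqrt{\gamma\varepsilon}$, the maximum in (12) equals $\gamma\varepsilon^2$. Put $I=\int_0^Td\,dt$. By (7), $\xi\ge-\gamma\varepsilon-I$ on $[0,T]$. On the other hand, $\eta$ falls from above $v_0$ to below zero, which requires $\min\xi\le-cv_0/T\le-c\sqrt\gamma\,\varepsilon$. For small $\gamma$ it follows that $I\ge c\sqrt\gamma\,\varepsilon$. Since $0\le d\le2$, the integral $\int\omega d\,dt$ is least when $d=2$ on two intervals of length $I/4$ at the ends of $[0,T]$. Hence it is at least $I^2/8$, and (12) follows.

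Substituting (11) and (12) in (8), we obtain

$$v'\ge\lambda v_0+(c\gamma^{-1/2}-C)v_0T+(c\gamma-C\gamma^8)\varepsilon^2>\lambda v_0$$

for small $\gamma$. Finally, $T\ge cr$ because velocities in $\mathcal B$ are bounded. ∎

**Theorem 1.** Let $f_i,g_i$ satisfy Assumption 1. There exist $C_*$ and $p_*$, depending only on these functions, with the following property. For each $p\ge p_*$ there is a threshold $K$ in (6) such that, for every $N\ge2$, no continuous protocol of level $1-C_*p^{-2/5}$ is synchronizing. A non-synchronizing initial state can be found in a compact subset of the open orthant that does not depend on the protocol.

*Proof.* Take the parameters of Lemma 3, so that $C_*=6\gamma^{-2}$. Let $\pi(x)=(\eta,\zeta)$. By Lemma 3, once a solution has met $\Sigma_1^+$, it satisfies $\pi(x)\ne0$ forever, under any admissible input.

Follow a solution with $u=0$ from $\Sigma_1^+$ through $\Sigma_1^-$ back to $\Sigma_1^+$, and close this arc by a segment in $\Sigma_1^+$. The projection $\pi$ of the resulting loop winds once around the origin. Every admissible solution starting on the loop continues one that started in $\Sigma_1^+$, so its projection never vanishes. Since $\mathcal B$ is convex, the loop extends to a continuous map $\Gamma$ of the closed disc $\mathbb D$ into $\mathcal B$.

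Fix a continuous protocol. Start oscillator 1 at $\Gamma(\theta)$, $\theta\in\mathbb D$, and all other oscillators at a fixed point of $\Sigma_2^+$. Suppose that all these solutions synchronize.

Oscillator 2 meets $\Sigma_2^+$ at arbitrarily late times. The velocities are bounded, $\dot\zeta\ge cv_0$ near $\Sigma_1^+$, and the inequalities defining $\Sigma_1^+$ hold on $\Sigma_2^+$ with a fixed margin. Since $x^1-x^2\to0$, oscillator 1 crosses $\Sigma_1^+$ transversally at some positive time. Such a crossing persists under small changes of $\theta$. By compactness of $\mathbb D$, there is a time $T_1$ before which a crossing has occurred for every $\theta$.

Thus $\theta\mapsto\pi(x^1(T_1;\theta))$ has no zeros in $\mathbb D$, and its restriction to $\partial\mathbb D$ has winding number zero. But the maps $\pi(x^1(t;\cdot))$, $0\le t\le T_1$, have no zeros on $\partial\mathbb D$, and at $t=0$ the winding number is $\pm1$. This is a contradiction. ∎

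## IV. A protocol attaining the same order

We now show that the exponent $2/5$ is exact. We choose a small $\delta>0$, depending only on $f_i,g_i$, and then take $p$ large. The threshold $K>0$ is arbitrary, and $c,C$ do not depend on $\delta$, $p$ or $K$. Put

$$\varepsilon=\delta p^{-2/5},\qquad M_0=1-\varepsilon,\qquad \phi(x_3)=X_1\big(M_0+\varepsilon h(x_3)\big),\qquad s=x_1-\phi(x_3).$$

Keeping $s=0$ would reduce (2) to a two-variable negative feedback loop, which cannot sustain oscillations. The derivative $\dot\phi=\phi'(x_3)(g_2(x_2)-f_3(x_3))$ is a function of the state, so we may define the feedback

$$u=\operatorname{sat}(u_0-\mu s),\qquad u_0=M_0(1-h)+\dot\phi,\qquad \mu=p\big(1+\sup\nolimits_{\mathcal B}|u_0|\big).\tag{13}$$

Here sat is the projection onto $[0,M_0]$. This feedback is locally Lipschitz. In $\mathcal B$ it gives $u=0$ if $s\ge1/p$, and $u=M_0$ if $s\le-1/p$. Since $f_1(\phi)=h+M_0(1-h)$,

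$$\dot s=f_1(\phi)-f_1(x_1)+(u-u_0).\tag{14}$$

The closed loop has the equilibrium $x^*=X(w^*)$, where $w^*\in(M_0,1)$ is the unique root of $w=M_0+\varepsilon h(X_3(w))$.

**Lemma 4.** If $\delta$ is small enough and $p\ge p_0(\delta)$, then for every $K>0$ the point $x^*$ is globally asymptotically stable for (2), (13).

*Proof. Step 1: localization and energy.* By (3) each solution enters $\mathcal B$. Let $\phi_-=X_1(M_0)$ and $\phi_+=X_1(1)$. If $x_1\ge\phi_++1/p$, then $u=0$ and $\dot x_1\le-c/p$. If $x_1\le\phi_--1/p$, then $u=M_0$ and $\dot x_1\ge c/p$. Hence, eventually,

$$\phi_--\frac1p\le x_1\le\phi_++\frac1p,\qquad X_i(M_0)-\frac Cp\le x_i\le X_i(1)+\frac Cp\quad(i=2,3).\tag{15}$$

In particular, $\|x-x^*\|\le C\varepsilon$. Introduce the increasing functions $G(x_2)=g_2(x_2)-g_2(x_2^*)$ and $\psi(x_3)=g_1(x_1^*)-g_1(\phi(x_3))$, and the energy

$$E=\int_{x_2^*}^{x_2}G+\int_{x_3^*}^{x_3}\psi .$$

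The first integral lies between $cG^2$ and $CG^2$, and $|\psi|\le C\varepsilon$. With $F_i=f_i(x_i)-f_i(x_i^*)$ we have $\dot x_3=G-F_3$ and

$$\dot E=-GF_2-\psi F_3+G\,\big(g_1(x_1)-g_1(\phi)\big)\le-cE+C|G||s|.\tag{16}$$

Let $\ell=\ln(x_3/K)$, so that $h=1/(1+e^{p\ell})$, and let $V=\limsup_{t\to\infty}\sqrt E$. Then $V\le C\varepsilon$. The equation for $x_3$ gives $\limsup|F_3|\le CV$, and so

$$\limsup_{t\to\infty}|\dot\ell|\le CV.\tag{17}$$

In Steps 2–4 we prove that $V<p^{-3/5}$. Suppose the contrary, and put $\rho=p^{-2/5}V$ and $R=p^{2/5}V^2$. Then

$$\rho\ge\frac1p,\qquad \frac R\rho\ge p^{1/5},\qquad R\le C\delta V,\qquad \varepsilon R=\delta V^2.\tag{18}$$

We consider only times so late that (15) holds, $E\le2V^2$ and $|\dot\ell|\le CV$.

*Step 2: a bound for $s$.* Choose $D=C\varepsilon$ such that $\phi-\phi_-\le Dh$ and $\phi_+-\phi\le D(1-h)$. In particular, $\phi_+-\phi_-\le D$. Consider

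$$Q=x_1-\phi_--1/p-De^{-\ell/\rho}.$$

If $Q>0$, then $\ell>0$ by (15). Hence $h\le\min(1/2,e^{-\ell/\rho})$, so $s>1/p$ and $u=0$. It follows that

$$\dot Q\le\tfrac12-M_0+CDV/\rho\le\tfrac12-M_0+C\delta\le-\tfrac14 .$$

Thus eventually $Q\le0$. The symmetric argument, with $u=M_0$ and $\dot x_1\ge M_0-1/2$, shows that eventually $x_1\ge\phi_+-1/p-De^{\ell/\rho}$. Use the first bound for $\ell\ge0$ and the second for $\ell\le0$, together with (15). This gives, for all large $t$,

$$|s|\le1/p+b(\ell),\qquad b(\ell)=De^{-|\ell|/\rho}.\tag{19}$$

*Step 3: crossing the strip $|\ell|\le R$.* In this strip $|x_3-x_3^*|\le CR$. This is clear if $\ell^*=\ln(x_3^*/K)$ lies in $[-R,R]$. If $\ell^*>R$, then

$$X_3(M_0)-C/p\le x_3<x_3^*\le X_3(M_0)+Ce^{-pR},$$

and $e^{-pR}\le1/p\le R$ by (18). The case $\ell^*<-R$ is symmetric.

Therefore, in the strip, the second integral in $E$ is at most $C\delta V^2$, and $|F_3|\le C\delta V$. If also $E\ge V^2/2$, then $|G|\ge cV$. For small $\delta$ we conclude that

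$$\dot\ell\operatorname{sign}G\ge c|G|>0\qquad\text{whenever }|\ell|\le R\text{ and }E\ge V^2/2.\tag{20}$$

*Step 4: a corrected energy.* Let $\bar b$ be the mean of $b$ over $[-R,R]$. Put $B(\ell)=\int_{-R}^\ell(b-\bar b)$ in the strip and $B=0$ outside it. The function $B$ is Lipschitz, and

$$|B|\le2D\rho\le C\delta V^2,\qquad V\bar b\le VD\rho/R\le C\delta p^{-6/5}\le C\delta V^2 .$$

Let $W=E-A\,B(\ell)\operatorname{sign}G$, where $A>0$ is a constant. By (20), $W$ is locally Lipschitz in time while $E\ge V^2/2$. At such times, inside the strip, (16) and (19) give

$$\dot W\le-cE+C|G|(1/p+b)-A|\dot\ell|\,b+A|\dot\ell|\,\bar b .$$

By (20) we can choose $A$, depending only on $f_i,g_i$, so that the terms containing $b$ have a nonpositive sum. Outside the strip $W=E$ and $b\le De^{-R/\rho}\le1/p$. In both cases

$$\dot W\le-cV^2+C\delta V^2+CV/p\le-cV^2/2 .$$

So $E$ cannot remain above $V^2/2$ forever. Since $|W-E|\le C\delta V^2$, every later excursion above $V^2/2$ stays below $(1/2+C\delta)V^2$. For small $\delta$ this contradicts the definition of $V$.

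*Step 5: convergence.* Now $V<p^{-3/5}$. By (17) and $dh/d\ell=-ph(1-h)$, eventually

$$|\dot\phi|\le C\varepsilon p\,h(1-h)\,p^{-3/5}=C\delta\,h(1-h)\le M_0\min(h,1-h).$$

Hence $u_0\in[0,M_0]$, and therefore $s(u-u_0)\le0$. By (14), $s\to0$ exponentially. Inequality (16) implies $\dot E\le-cE+Cs^2$, so $E\to0$ and $x\to x^*$.

The inclusion $u_0\in[0,M_0]$ also holds in a neighborhood of $x^*$. There the same inequalities for $s$ and $E$ give Lyapunov stability. ∎

The feedback (13) suppresses the oscillation, but it is needed only for a finite time.

**Theorem 2.** Let $f_i,g_i$ satisfy Assumption 1. There exist $c_*>0$ and $p_*$, depending only on these functions, such that for all $p\ge p_*$, $K>0$ and $N\ge2$ the network (2), (6) has a continuous synchronizing protocol of level $1-c_*p^{-2/5}$. Its inputs tend to zero as $t\to\infty$.

*Proof.* Take $c_*=\delta$. By (5), there is a neighborhood $U\subset\mathcal B$ of $x^*$ such that protocol (4), started in $U^N$, has inputs that never exceed $M_0$ and tend to zero.

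First apply (13) to each oscillator. Global asymptotic stability implies uniform convergence on compact sets. By a partition of unity, there is a time, depending continuously on the initial state of the network, at which all oscillators lie in $U$. Switch to (4) at that time. The resulting protocol is continuous and synchronizing. ∎

## V. Example: oscillators that no bounded input can synchronize

The non-synchronizing states in Theorem 1 may form a null set, and continuity of the protocol is used in its proof. The next example removes both restrictions by using an activation $g_1$ with several thresholds.

**Theorem 3.** Let $0<M_0<1$ and $N\ge2$. There is an oscillator (2) satisfying Assumption 1, in which the $f_i$ are linear, $h$ and $g_2$ are Hill functions and $g_1$ is a finite sum of Hill functions, together with nonempty open sets $O_1,\dots,O_N$ in the positive octant, such that the following holds. If $x^j(0)\in O_j$ for all $j$, then under any measurable inputs $u^j(t)\in[0,M_0]$,

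$$\limsup_{t\to\infty}|x_1^j(t)-x_1^k(t)|\ge6\qquad\text{for all }j\ne k .$$

*Proof. Construction.* Write $M_0=1-6\varepsilon$, and put $\delta=\varepsilon/16$ and $R_m=10m$. Starting from $A_0=1$, define for $m=1,\dots,N$

$$T_m=\frac{2R_m+8}\varepsilon,\qquad B_m=(2A_{m-1}+2)e^{T_m},\qquad A_m=16e^3(B_m+2).$$

Let $\alpha_1=3A_1/2$ and $\alpha_m=3(A_m-A_{m-1})/2$ for $m\ge2$. Put

$$a=\frac\varepsilon{R_N+5},\qquad \bar x_1=\frac{1-3\varepsilon}a,\qquad \bar x_2=\frac{3A_N}2,\qquad K_m^\pm=\bar x_1\pm\Big(R_m-\frac\delta2\Big)>0 .$$

With $H(y)=y^p/(1+y^p)$, take $f_1(x)=ax$, $f_2(x)=f_3(x)=x$ and

$$h=1-H,\qquad g_2(x)=2H(x/\bar x_2),\qquad g_1(x)=\sum_{m=1}^N\alpha_m\big[H(x/K_m^-)+H(x/K_m^+)\big].$$

In the variables $\xi=x_1-\bar x_1$, $\eta=x_2-\bar x_2$, $\zeta=x_3-1$, system (2) becomes

$$\dot\xi=h+u-1+3\varepsilon-a\xi,\qquad \dot\eta=-\eta+G_1(\xi),\qquad \dot\zeta=-\zeta+G_2(\eta).$$

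Here $G_1=g_1-\bar x_2$ and $G_2=g_2-1$ are increasing, and $|G_2|\le1$. As $p\to\infty$, $H$ tends to the unit step at $1$, and $G_1$ tends to an odd staircase with levels $0,\pm3A_1/2,\dots,\pm3A_N/2$. Fix an integer $p$ so large that

$$\begin{aligned}\pm G_1(\xi)&\ge A_m&&\text{if }\pm\xi\ge R_m,\quad1\le m\le N,\\ |G_1(\xi)|&\le2A_{m-1}&&\text{if }|\xi|\le R_m-\delta,\quad1\le m\le N+1,\\ \pm G_2(\eta)&\ge3/4&&\text{if }\pm\eta\ge1,\end{aligned}\tag{21}$$

and also $h(5/4)\le\varepsilon$ and $h(3/4)\ge1-\varepsilon$. For $|\xi|\le R_N+5$ and any admissible input we then have

$$|\dot\xi|\le1,\qquad \pm\dot\xi\le-\varepsilon\ \text{ if }\ \pm\zeta\ge1/4.\tag{22}$$

Let $O_m=\{|\xi|<R_m,\ B_m<\eta<A_m,\ 1/2<\zeta<1\}$. Since $R_{m+1}-R_m=10$, it suffices to prove that every admissible solution starting in $O_m$ satisfies

$$R_m\le\limsup_{t\to\infty}\xi(t)\le R_m+4.\tag{23}$$

Along such a solution $|\zeta|\le1$ and $|\dot\zeta|\le2$. Note that (21) and (22) are symmetric under the change of all signs.

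*The upper bound.* As long as $|\xi|\le R_m+4$, (21) gives $|\eta|\le2A_m$. Suppose that $|\xi|$ first reaches $R_m+4$ at time $t$, say with $\xi>0$. By (22), $\xi\ge R_m$ on $[t-4,t]$. After the first $\ln6$ time units of this interval we have $\eta\ge A_m/2\ge1$. After a further $\ln7$ units we have $\zeta\ge1/2$. Since $\ln42<4$, (22) shows that $\xi$ is decreasing just before $t$. This is a contradiction, so $|\xi|<R_m+4$ for all time.

*The lower bound.* Suppose that $\eta\ge B_m$ and $\zeta\ge1/2$ at some time $t_0$, as is the case initially. While $\eta\ge1$, we have $\zeta\ge1/2$ and $\dot\xi\le-\varepsilon$. By the upper bound, $\eta$ therefore first reaches $1$ at a time $t_1\le t_0+T_m$.

We claim that $\xi(t_1)\le-R_m+\delta$. Otherwise, since $\xi$ is decreasing, $G_1\ge-2A_{m-1}$ on $[t_0,t_1]$. This would give $\eta(t_1)\ge B_me^{-T_m}-2A_{m-1}=2$.

Since $|\dot\zeta|\le2$, the inequality $\zeta\ge1/4$ persists until $t_1+1/8$. By (22), $\xi\le-R_m$ on $[t_1+1/16,\,t_1+1/8]$, so $G_1\le-A_m$ there. On the whole of $[t_1,t_1+3]$ we have $\xi<0$, so $G_1\le2$. Variation of constants gives

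$$\eta(t)\le2-\frac{A_me^{-3}}{16}=-B_m\qquad\text{for }t\in[t_1+1/8,\ t_1+3].$$

This interval is longer than $\ln7$, so $\zeta(t_1+3)\le-1/2$.

At time $t_1+3$ we are thus in the situation of time $t_0$, with all signs reversed. Repeating the argument, we find that $\xi\le-R_m$ and $\xi\ge R_m$ hold alternately at arbitrarily late times. This proves (23). ∎

## VI. Concluding remarks

By Lemma 1 and Theorem 3, the maximal transcription rate is exactly the least saturation level that suffices for all oscillators satisfying Assumption 1. This remains true if only almost global synchronization is required. For fixed kinetics and steep Hill repression, Theorems 1 and 2 show that, in the worst case over $K$, continuous synchronizing protocols can save a fraction of order $p^{-2/5}$ of this level and no more. Neither lower bound can be avoided by changing the gain, the graph or the saturating function in (1).

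These are worst-case results. They do not decide the numerical example of [6], where the Hill exponent is $4$ and Assumption 1 fails. Our upper bounds use centralized information, and we have not shown that (1) itself reaches the level of Theorem 2. The exponent that replaces $2/5$ for longer reaction chains also remains to be found.
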